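\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[english]{babel}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbf R}
\newcommand{\E}{\mathbf E}
\newcommand{\PP}{\mathbf P}

\begin{document}

\title[Accuracy of bounds in the Littlewood--Offord problem]
{On the accuracy of infinitely divisible bounds in the
Littlewood--Offord problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Eliseeva and Zaitsev bounded the concentration function of a weighted
sum of i.i.d.\ random variables by that of a compound Poisson law
$H^\lambda$ built from the weights. We ask for which $\delta$ the
latter function is, conversely, at most a constant times the power
$1-\delta$ of the former, for all weights. For integer summands with
span one and finite variance whose characteristic function has a real
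zero, the infimum of such $\delta$ is $e^{-(\kappa+o(1))\lambda}$ as
$\lambda\to\infty$, where $\kappa$ is the value of a covering problem
for the zeros. For symmetric Bernoulli summands it has exact order
$e^{-\kappa\lambda}$, with $\kappa=1.6973\ldots$, and the powers of two
attain this order. Among all nondegenerate laws, $\delta=0$ is
admissible for some $\lambda$ exactly for the lattice laws with finite
variance and a characteristic function without real zeros.
\end{abstract}

\maketitle

Consider independent real random variables $X,X_1,X_2,\ldots$ with a
common nondegenerate distribution, and a collection
$a=(a_1,\ldots,a_n)$ of vectors in $\R^d$. Write $F_a$ for the law of
$S_a=X_1a_1+\dots+X_na_n$. For a distribution $F$ on $\R^d$ and
$\tau\ge0$, the concentration function $Q(F,\tau)$ is the supremum of
the $F$-measures of closed Euclidean balls of diameter $\tau$. The
estimation of $Q(F_a,\tau)$ goes back to Littlewood and Offord
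\cite{LO} and Erd\H os \cite{Er}. Its relation to the arithmetic of the
coefficients was developed by Hal\'asz \cite{Ha}, Rudelson and
Vershynin \cite{RV}, Tao and Vu \cite{TV}, and Nguyen and Vu \cite{NV},
among others. Eliseeva and Zaitsev \cite{EZ} reduced the problem to one
about infinitely divisible laws. We study how much is lost in this
reduction, by proving lower bounds for $Q(F_a,\tau)$ and constructing
coefficients that match them.

We fix some notation. The letters $c$ and $C$ stand for positive
constants that may change from one place to another. They are absolute
unless we say otherwise. We write $A\ll B$ for $A\le CB$, and
$A\asymp B$ if also $B\ll A$. A subscript $d$ allows the constant to
depend on the dimension. Powers of distributions are convolution
powers, and $\widehat F$ is the characteristic function of $F$.

We shall use a few standard facts (see \cite{HT}). Convolution does not
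increase the concentration function. Multiplying $\tau$ by a fixed
number $h>0$ changes $Q(F,\tau)$ by a factor bounded in terms of $h$
and $d$. Also, $Q(F,\tau)\to Q(F,0)$ as $\tau\to0$. Finally, for $d=1$
and $T>0$, Ess\'een's inequality \cite{Es66} gives
\begin{equation}\label{esseen}
Q(F,1/T)\ll \frac1T\int_{-T}^{T}|\widehat F(t)|\,dt .
\end{equation}

For $\lambda>0$, let $H^\lambda$ be the compound Poisson law with
\[
\widehat H^\lambda(t)=\exp\Big(-\frac\lambda2\sum_{k=1}^n
\big(1-\cos\langle t,a_k\rangle\big)\Big).
\]
In \cite{EZ} it is denoted by $H_1^\lambda$. The function
$Q(H^\lambda,\tau)$ is nonincreasing in the intensity $\lambda$. For
integer-valued $X$, Corollary~2 of \cite{EZ} gives
\begin{equation}\label{EZ}
Q(F_a,\tau)\ll_d Q(H^{p},\tau),\qquad p=\PP(X_1\ne X_2).
\end{equation}
The case $\tau=0$ was treated by Zaitsev \cite{Za}. Theorem~1 of
\cite{EZ} and its refinement by G\"otze and Zaitsev \cite{GZ} are more
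general upper bounds, which involve a free measure of total mass
$\lambda\le1$ and the corresponding law $H^\lambda$. Through
\eqref{EZ}, Arak's inequalities become available in the
Littlewood--Offord problem \cite{EGZ}. The comparison of a Bernoulli
sum with a lazier walk (Kahn, Koml\'os and Szemer\'edi \cite{KKS}; see
also \cite[Lemma~3.1]{TV}) goes in the same direction as \eqref{EZ}. In
the other direction, Tao and Vu \cite[Proposition~1.7]{TV} bound the
maximal probability from below when the coefficients lie in a
generalized arithmetic progression, with constants depending on its
rank.

Inequality \eqref{EZ} can lose an exponential factor. If $X$ is uniform
on $\{0,1\}$ and the subset sums of $a$ are distinct, then
$Q(F_a,0)=2^{-n}$, whereas $Q(H^{1/2},0)\ge e^{-n/4}$. It is natural to
ask whether a larger intensity removes the loss. With $d$ and the law
of $X$ fixed, let $\delta(\lambda)$ be the infimum of all
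$\delta\in[0,1]$ for which there is a constant
$C=C(d,\lambda,\delta,\mathcal L(X))$ such that
\begin{equation}\label{rev}
Q(H^\lambda,\tau)\le C\,Q(F_a,\tau)^{1-\delta}
\quad\text{for all } n,\ a \text{ and } \tau\ge0 .
\end{equation}
Any inequality of the form \eqref{rev} limits all possible improvements
of \eqref{EZ}.

Our main result gives the logarithmic asymptotics of $\delta(\lambda)$
under the condition
\begin{equation}\label{cond}
X \text{ is integer-valued with maximal span } 1,
\qquad \E X^2<\infty .
\end{equation}
An affine change brings every lattice variable with finite variance to
this form and does not affect $\delta(\lambda)$. Under \eqref{cond} no
exponent larger than one is possible in \eqref{rev}, since for equal
nonzero coefficients both concentration functions at zero have order
$n^{-1/2}$.

Put
\[
\varphi(s)=\E\, e^{2\pi isX},\qquad \psi(s)=\sin^2\pi s .
\]
Call a finite or countable set $T\subset(0,1/2]$ \emph{annihilating}
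if, for every integer $j\ge1$, some $b\in T$ satisfies $\varphi(jb)=0$.
Define
\begin{equation}\label{kappa}
\kappa=\inf\Big\{\sum_{b\in T}\psi(b):\ T\text{ is annihilating}\Big\}.
\end{equation}
If $\varphi$ has no real zeros, then $\kappa=\infty$. Otherwise it has
a zero $b\in(0,1/2]$, the set $\{b/j:j\ge1\}$ is annihilating, and
$0<\kappa<\infty$. A square-summable set $\{b_1,b_2,\ldots\}$ is
annihilating exactly when $\sum b_i(X_i-\E X)$ is uniformly distributed
modulo one. Thus $\kappa$ is the least cost of producing a uniform
variable from independent copies of $X$, when a coefficient $b$ costs
$\sin^2\pi b$.

\begin{theorem}\label{t1}
Assume \eqref{cond}.

\textup{(a)} For every $0<u<\kappa$ there is
$\lambda_0=\lambda_0(u,\mathcal L(X))$ such that, for all
$\lambda\ge\lambda_0$ and all $d$, $n$, $a$ and $\tau\ge0$,
\begin{equation}\label{t1a}
Q(H^\lambda,\tau)\ll_d Q(F_a,\tau)^{1-e^{-u\lambda}} .
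\end{equation}

\textup{(b)} Let $\kappa<\infty$. There are positive numbers $c_1$,
$C_1$, $\lambda_1$, depending on $\mathcal L(X)$ only, with the
following property. For every $\lambda\ge\lambda_1$ and every integer
$N\ge1$ there is a finite collection $a$ of positive integers such that
\begin{equation}\label{t1b}
|\log Q(F_a,0)|\le C_1\lambda N,\qquad
\frac{Q(H^\lambda,0)}{Q(F_a,0)}\ge
\exp\big(c_1Ne^{-\kappa\lambda}-C_1\lambda\big).
\end{equation}
\end{theorem}

The examples in (b) are placed in $\R^d$ by multiplying them by a unit
vector. Letting $N\to\infty$ shows that
$\delta(\lambda)\ge c_1e^{-\kappa\lambda}/(C_1\lambda)$. Together with
(a), this yields the following.

\begin{corollary}\label{c1}
If \eqref{cond} holds and $\varphi$ has a real zero, then, in every
dimension,
\[
\lim_{\lambda\to\infty}\frac1\lambda\log\frac1{\delta(\lambda)}=\kappa .
\]
\end{corollary}

For such $X$ no fixed intensity is enough to remove the loss. We can
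determine the intensity that is enough.

\begin{corollary}\label{c2}
Let \eqref{cond} hold and let $\varphi$ have a real zero. Put
$\gamma=Q(F_a,\tau)$ and $L=\log(2+|\log\gamma|)$. For fixed $d$ and
$\beta>0$, the supremum of $Q(H^{\beta L},\tau)/\gamma$ over all $n$,
$a$ and $\tau\ge0$ is finite if $\beta>1/\kappa$ and infinite if
$\beta<1/\kappa$.
\end{corollary}

The next statement does not assume \eqref{cond}.

\begin{corollary}\label{c3}
Let $X$ be any nondegenerate real random variable, and fix $d$.
Inequality \eqref{rev} holds with $\delta=0$ for some $\lambda$ and $C$
if and only if $X$ is a lattice variable with finite variance whose
characteristic function has no real zeros.
\end{corollary}

Sufficiency here is a simple pointwise comparison of characteristic
functions. The substance is that a single zero rules out every
$\lambda$. For lattice laws, the absence of zeros is equivalent to
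quasi-infinite divisibility, by a theorem of Lindner, Pan and Sato
\cite[Theorem~8.1]{LPS}.

In the case considered by Littlewood and Offord we find
$\delta(\lambda)$ up to an absolute factor.

\begin{theorem}\label{t2}
Let $\PP(X=0)=\PP(X=1)=1/2$. Then
\[
\kappa=\sum_{i=1}^\infty\sin^2\frac{\pi}{2^i}=1.6973\ldots
\]
There are absolute constants $c_0,C_0>0$ such that, for all
$\lambda\ge C_0$ and all $d$, $n$, $a$ and $\tau\ge0$,
\begin{equation}\label{t2a}
Q(H^\lambda,\tau)\ll_d Q(F_a,\tau)^{1-C_0e^{-\kappa\lambda}},
\end{equation}
while for $a=(1,2,4,\ldots,2^{n-1})$ we have
\begin{equation}\label{t2b}
Q(H^\lambda,0)\gg 2^{-\lambda}\,Q(F_a,0)^{1-c_0e^{-\kappa\lambda}} .
\end{equation}
Hence $\delta(\lambda)\asymp e^{-\kappa\lambda}$ for $\lambda\ge C_0$.
The same estimates hold if $X$ takes the values $\pm1$ with
probabilities $1/2$.
\end{theorem}

The right-hand sides of the general bounds in \cite{EZ} and \cite{GZ}
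are never smaller than $Q(H^1,0)$. So, if \eqref{cond} holds and
$\varphi$ has a zero, Theorem~\ref{t1}(b) shows that no choice of the
free measure makes these bounds sharp for all $a$, and that this would
remain so even if intensities $\lambda>1$ could be used.
Theorem~\ref{t1}(a) shows that the part of the loss which survives a
large intensity is exponentially small in the exponent.

The constant $\kappa$ is sensitive to the arithmetic of the zeros. Let
$\PP(X=1)=\PP(X=-1)=\alpha/2$ and $\PP(X=0)=1-\alpha$. For
$0<\alpha<1/2$ there are no zeros. For $\alpha=1/2$ the zeros, and
hence $\kappa$, are those of Theorem~\ref{t2}. For $1/2<\alpha<1$ there
is one zero $b$ in $(0,1/2]$. If $b$ is irrational, then no point can
serve two values of $j$ in \eqref{kappa}, and
$\kappa=\sum_{j\ge1}\sin^2(\pi b/j)$. We do not determine the exact
value of $\delta(\lambda)$ at a given $\lambda$ in the situation of
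Corollary~\ref{c1}, even for Bernoulli summands.

The proof of \eqref{t1a} treats $H^\lambda$ as a weighted sum from
which a small random fraction of the summands has been deleted.
Lemma~\ref{l2} below controls the effect of the deletion. For symmetric
Bernoulli summands that lemma follows from Bonami's hypercontractive
inequality \cite{Bo}; see Samorodnitsky \cite{Sa} for related
comparisons of noise with random deletion. Our proof for finite
variance rests on the level-one inequality (Talagrand \cite{Ta}),
derived by an entropy argument in the spirit of Impagliazzo, Moore and
Russell \cite{IMR}. The use of H\"older's inequality over dilations of
the coefficients, in the proof of Theorem~\ref{t2}, is borrowed from
\cite{EZ}.

We need some more notation. Let $\mu$ be the Gaussian measure on $\R^d$
with $\int e^{2\pi i\langle t,x\rangle}\mu(dt)=e^{-\|x\|^2}$. For a
continuous function $w:\R\to[0,1]$ with $w(0)=1$, put
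\[
I(w)=\int_{\R^d}\prod_{k=1}^n w(\langle t,a_k\rangle)\,\mu(dt)\in(0,1].
\]
Let $\mathcal P$ be the set of finite convex combinations of functions
$|\E\,e^{2\pi isY}|^2$, where $Y$ is integer-valued. This set is closed
under multiplication. It contains $1$ and $e^{-\lambda\psi}$, since
$e^{-\lambda\psi/2}$ corresponds to a compound Poisson law on the
integers. Write $\varphi_j(s)=\varphi(js)$.

\begin{lemma}\label{l1}
For $\lambda>0$ and integers $j\ge1$,
\[
Q(H^\lambda,1)\ll I(e^{-\lambda\psi}),\qquad
I(|\varphi_j|^2)\le I(|\varphi|^2)\ll_d Q(F_a,1).
\]
\end{lemma}

\noindent{\bf Proof.} If $\xi$ has law $H^\lambda$, then
\[
\PP(\|\xi-x\|\le1/2)\le e^{1/4}\,\E\,e^{-\|\xi-x\|^2}
\le e^{1/4}\int\widehat H^\lambda(2\pi t)\,\mu(dt)
=e^{1/4}I(e^{-\lambda\psi}).
\]
If $S_a'$ is an independent copy of $S_a$, then
$I(|\varphi_j|^2)=\E\exp(-j^2\|S_a-S_a'\|^2)$, which is nonincreasing
in $j$. For the last inequality, condition on $S_a'$ and divide $\R^d$
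into cubes of diameter one. $\square$
\medskip

Replacing $a$ by $a/\tau$, and then letting $\tau\to0$ for the
remaining case, we see that \eqref{t1a} and \eqref{t2a} will follow
from bounds of the form
\begin{equation}\label{goal}
I(e^{-\lambda\psi})\le I(|\varphi|^2)^{1-\delta}.
\end{equation}

\begin{lemma}\label{l2}
Let $Y$ be integer-valued with variance $\sigma^2<\infty$, and suppose
that $q=\min\{\PP(Y=0),\PP(Y=1)\}>0$. Put
$g(s)=|\E\,e^{2\pi isY}|^2$ and $K=2\sigma^2/q^2$, so that $K\ge2$.
Then, for $w\in\mathcal P$ and $0\le\eta<1$,
\[
I\big(w\,(\eta+(1-\eta)g)\big)\le I(wg)^{\rho}\,I(w)^{1-\rho},
\qquad \rho=(1-\eta)^K .
\]
\end{lemma}

\noindent{\bf Proof.} Consider the probability measure
\[
\nu(dt)=I(w)^{-1}\prod_{k=1}^n w(\langle t,a_k\rangle)\,\mu(dt).
\]
We take Fourier transforms with the kernel
$e^{2\pi i\langle t,x\rangle}$. The density of $\mu$ is the square of
the Fourier transform of a positive Gaussian function. Expanding the
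product, we can therefore write the density of $\nu$ as a finite sum of
squared moduli of Fourier transforms of functions $f_\alpha$. Each
$f_\alpha$ is a positive multiple of the convolution of that Gaussian
function with a probability measure. In particular, $f_\alpha$ is
positive, bounded and integrable. By Plancherel's theorem,
$\sum_\alpha\|f_\alpha\|_2^2=1$.

Put $g_k=g(\langle t,a_k\rangle)$ and, for $A\subset\{1,\ldots,n\}$,
put $z_A=\int\prod_{k\in A}g_k\,d\nu$. We first prove that
\begin{equation}\label{self}
\sum_{k\in A}(z_{A\setminus\{k\}}-z_A)\le Kz_A\log(1/z_A).
\end{equation}
Let $Y_1,\ldots,Y_n$ be independent copies of $Y$. For
$\omega=(\alpha,x)$ and $k\in A$, define
\begin{gather*}
\Phi=f_\alpha\Big(x-\sum_{l\in A}Y_la_l\Big),\qquad
m=\E\Phi,\qquad v=\E\Phi^2,\\
D_k=\E(\Phi\mid Y_k=1)-\E(\Phi\mid Y_k=0).
\end{gather*}
Write $\int d\omega$ for $\sum_\alpha\int dx$. Then
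$\int v\,d\omega=1$, and Plancherel's theorem gives
\[
\int m^2\,d\omega=z_A,\qquad
\int D_k^2\,d\omega=\int\big|e^{2\pi i\langle t,a_k\rangle}-1\big|^2
\prod_{l\in A\setminus\{k\}}g_l\,d\nu .
\]
Since $|\sin jx|\le|j\sin x|$ for integers $j$, we have, with $Y'$ an
independent copy of $Y$,
\begin{equation}\label{var}
1-g(s)=2\,\E\sin^2\big(\pi s(Y-Y')\big)\le4\sigma^2\sin^2\pi s
=\sigma^2|e^{2\pi is}-1|^2 .
\end{equation}
Consequently,
\begin{equation}\label{Dk}
z_{A\setminus\{k\}}-z_A\le\sigma^2\int D_k^2\,d\omega .
\end{equation}

Fix $\omega$. The variables
\[
\chi_k=\frac{\mathbf 1\{Y_k=1\}}{\PP(Y=1)}
-\frac{\mathbf 1\{Y_k=0\}}{\PP(Y=0)}
\]
are independent and centered, $|\chi_k|\le1/q$, and
$D_k=\E\Phi\chi_k$. For $\xi=\sum_{k\in A}y_k\chi_k$ with real $y_k$,
we thus have $\log\E e^\xi\le\sum y_k^2/(2q^2)$. Let $\E^*$ denote
expectation with respect to the density $\Phi/m$. Jensen's inequality
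gives
\[
\E^*\big(\xi-\log(\Phi/m)\big)\le\log\E e^\xi,\qquad
\E^*\log(\Phi/m)\le\log(v/m^2).
\]
Hence $\sum y_kD_k/m\le\log(v/m^2)+\sum y_k^2/(2q^2)$. The choice
$y_k=q^2D_k/m$ yields
\[
\sum_{k\in A}D_k^2\le2q^{-2}m^2\log(v/m^2).
\]
By Jensen's inequality for the probability measure
$z_A^{-1}m^2\,d\omega$, the integral of $m^2\log(v/m^2)$ is at most
$z_A\log(1/z_A)$. Together with \eqref{Dk}, this proves \eqref{self}.

Now let $A$ be random, containing each index independently with
probability $1-\eta$, and put
\[
Z(\eta)=\int\prod_{k=1}^n\big(\eta+(1-\eta)g_k\big)\,d\nu=\E z_A .
\]
Differentiating, and using \eqref{self} and the concavity of
$z\log(1/z)$, we obtain
\[
Z'(\eta)=\frac1{1-\eta}\,\E\sum_{k\in A}(z_{A\setminus\{k\}}-z_A)
\le\frac K{1-\eta}\,Z(\eta)\log\frac1{Z(\eta)} .
\]
So $(1-\eta)^{-K}\log(1/Z(\eta))$ is nondecreasing. Therefore
$Z(\eta)\le Z(0)^\rho$, which is the assertion. $\square$

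\begin{lemma}\label{l3}
For every closed interval $\Delta\subset(0,1/2]$, possibly a single
point, there is a function $g$ as in Lemma~\ref{l2} whose zero set in
$[0,1/2]$ is $\Delta$.
\end{lemma}

\noindent{\bf Proof.} Take $r>0$ with $4r<\min\Delta$. Integrate over
$y\in[r,2r]$ the density of the sum of four independent variables
uniform on $[-y/2,y/2]$, and extend the result with period one. We get
an even continuous function $f_1\ge0$ that vanishes on $\Delta$. Its
Fourier coefficients
\[
\int_r^{2r}\Big(\frac{\sin\pi my}{\pi my}\Big)^4dy,\qquad m\in\mathbf Z,
\]
lie between two positive multiples of $(1+|m|)^{-4}$, the multiples
depending on $r$. Let $f_2\ge0$ be a smooth even function of period one
whose zero set in $[0,1/2]$ is $\Delta$. Its Fourier coefficients are
real and are $O((1+|m|)^{-4})$. For small $\varepsilon>0$, all
coefficients of $f_1+\varepsilon f_2$ are therefore positive and are
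$O((1+|m|)^{-4})$. After normalization they form the distribution of a
variable $Y$ with the required properties. $\square$
\medskip

\noindent{\bf Proof of Theorem~\ref{t1}(a).} In this proof constants
may depend on $u$ and $\mathcal L(X)$, but not on $d$, $n$, $a$ or
$\lambda$. The functions that we compare are even and have period one,
so it suffices to compare them on $[0,1/2]$.

We shall use the following observation. Suppose that $f$ is continuous,
$1-f\le C\psi$, and $f>0$ on a compact set $E\subset[0,1/2]$. Then
\begin{equation}\label{obs}
f\ge e^{-\Lambda\psi}\quad\text{on } E\quad\text{for some }\Lambda>0.
\end{equation}
Indeed, $f\ge e^{-2C\psi}$ where $C\psi\le1/2$, and on the rest of $E$
both $f$ and $\psi$ are bounded away from zero. By the computation
\eqref{var}, the condition $1-f\le C\psi$ holds for each
$|\varphi_j|^2$ and for each function given by Lemma~\ref{l3}.

If $\varphi$ has no zeros, then \eqref{obs} gives \eqref{goal} with
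$\delta=0$ for all large $\lambda$, and we are done. Suppose that
$\varphi(b)=0$, where $b\in(0,1/2]$. Fix $u_1\in(u,\kappa)$ and choose
$J\ge1$ so that $\sum_{j>J}\psi(b/j)<\kappa-u_1$. The sets
\[
B_j=\{s\in[0,1/2]:\varphi(js)=0\},\qquad 1\le j\le J,
\]
are nonempty and compact, and do not contain zero.

There is $\ell>0$ with the following property: if finitely many closed
intervals $\Delta\subset[0,1/2]$ have lengths at most $\ell$, and their
union meets each of $B_1,\ldots,B_J$, then
\begin{equation}\label{cover}
\sum_\Delta\,\min_\Delta\psi>u_1 .
\end{equation}
If not, take counterexamples with $\ell\to0$. In each of them assign to
every $j\le J$ an interval meeting $B_j$, and discard the other
intervals. Along a subsequence the pattern of the assignment is
constant and the intervals converge to points. These points meet every
$B_j$, and the sum of $\psi$ over them is at most $u_1$. Adding the
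points $b/j$, $j>J$, we get an annihilating set of cost less than
$\kappa$, which is impossible. Decreasing $\ell$, we may assume that
$\ell<\min(B_1\cup\dots\cup B_J)$.

Choose an integer $R\ge1$ so that $u_2=u_1R/(R+2)>u$, and put
\[
\Delta_i=[i\ell/R,\,(i+R)\ell/R]\cap[0,1/2],\qquad i\in\mathbf Z .
\]
The intervals whose indices lie in one residue class modulo $R$ cover
$[0,1/2]$. Each point belongs to at most $R+1$ intervals in all. Let
$\mathcal I$ be the finite set of those $i$ for which $\Delta_i$ meets
$B_1\cup\dots\cup B_J$, and let $\mathcal I_1,\ldots,\mathcal I_R$ be
its residue classes. For $i\in\mathcal I$ we have $0\notin\Delta_i$.
Let $g_i$ be the function given by Lemma~\ref{l3} for $\Delta_i$, and
let $K_i$ be its constant from Lemma~\ref{l2}. Put
\[
\eta_i=\exp\Big(-\frac{\lambda R}{R+2}\min_{\Delta_i}\psi\Big),\qquad
G_i=\eta_i+(1-\eta_i)g_i\ge\max\{\eta_i,g_i\}.
\]

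We need two pointwise inequalities. First, there is $\Lambda>0$ such
that, for all $r\le R$ and $j\le J$,
\begin{equation}\label{p1}
e^{-\Lambda\psi}
\prod_{i\in\mathcal I_r:\ \Delta_i\cap B_j\ne\varnothing}g_i
\le|\varphi_j|^2 .
\end{equation}
Indeed, let $E$ be the union of the intervals $\Delta_i$,
$i\equiv r\pmod R$, that do not meet $B_j$. On $E$ we apply \eqref{obs}
to $|\varphi_j|^2$. On the rest of $[0,1/2]$ the product vanishes.

Second, for all sufficiently large $\lambda$,
\begin{equation}\label{p2}
e^{-(\lambda-\Lambda)\psi}\le\prod_{i\in\mathcal I}G_i^{1/R}.
\end{equation}
By compactness, it is enough to prove this for large $\lambda$ in some
neighborhood, independent of $\lambda$, of each $s_0\in[0,1/2]$. For
$s_0=0$ use $G_i\ge g_i$ and \eqref{obs}. For $s_0>0$ use
$G_i\ge\eta_i$ if $s_0\in\Delta_i$, and $G_i\ge g_i$ otherwise. In a
small neighborhood of $s_0$, the right-hand side of \eqref{p2} is then
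at least
\[
c(s_0)\exp\Big(-\lambda\,\frac{R+1}{R+2}\,\psi(s_0)\Big),
\qquad c(s_0)>0 .
\]
If the neighborhood is small enough, the infimum of $\psi$ on it
exceeds $\frac{R+1}{R+2}\psi(s_0)$. This proves \eqref{p2}.

By \eqref{p2} and H\"older's inequality,
\begin{equation}\label{hol}
I(e^{-\lambda\psi})\le\prod_{r=1}^R
I\Big(e^{-\Lambda\psi}\prod_{i\in\mathcal I_r}G_i\Big)^{1/R}.
\end{equation}
Fix $r$. All the functions $e^{-\Lambda\psi}$, $g_i$, $G_i$ belong to
$\mathcal P$, so we may apply Lemma~\ref{l2} to the factors $G_i$ one
after another. The result is
\begin{equation}\label{iter}
\log I\Big(e^{-\Lambda\psi}\prod_{i\in\mathcal I_r}G_i\Big)\le
\E\log I\Big(e^{-\Lambda\psi}
\prod_{i\in\mathcal I_r\setminus T}g_i\Big),
\end{equation}
where the random set $T$ contains each $i\in\mathcal I_r$ independently
with probability $1-(1-\eta_i)^{K_i}\le K_i\eta_i$.

The logarithm on the right of \eqref{iter} is never positive. If
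$\bigcup_{i\in T}\Delta_i$ misses some $B_j$, then this logarithm is at
most $\log I(|\varphi|^2)$, by \eqref{p1} and Lemma~\ref{l1}. Any given
set $T_0$ whose intervals meet all the $B_j$ occurs with probability at
most
\[
\prod_{i\in T_0}K_i\eta_i\le Ce^{-u_2\lambda},
\]
by \eqref{cover}. The number of sets $T_0$ does not depend on
$\lambda$, so for large $\lambda$ their total probability is at most
$e^{-u\lambda}$. Thus the right-hand side of \eqref{iter} is at most
$(1-e^{-u\lambda})\log I(|\varphi|^2)$. By \eqref{hol}, we have
\eqref{goal} with $\delta=e^{-u\lambda}$. $\square$
\medskip

\noindent{\bf Proof of Theorem~\ref{t1}(b).} Here constants may depend
on $\mathcal L(X)$, and $\lambda$ is sufficiently large. By
\eqref{cond}, the function $\varphi$ is Lipschitz, and there is $c_2>0$
such that $|\varphi(s)|\le e^{-c_2s^2}$ for $|s|\le1/2$. Fix a constant
$A\ge3\kappa+2$ with $c_2A\ge1$, and put
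\[
\varepsilon=e^{-\kappa\lambda},\qquad J=\lceil A\lambda\rceil,\qquad
P=\lceil e^{A\lambda}\rceil,\qquad M=\lceil P^2/\lambda\rceil .
\]
From a nearly optimal annihilating set choose $b_1,\ldots,b_m$, with
$m\le J$, so that $\sum\psi(b_i)\le\kappa+1/\lambda$ and for every
$1\le j\le J$ some $\varphi(jb_i)$ vanishes. Put
$h_i=\lceil Pb_i\rceil\le P$. Form the block
\[
(\underbrace{1,\ldots,1}_{M},h_1,\ldots,h_m),
\]
and let $a$ consist of its $N$ dilates by $1,P,\ldots,P^{N-1}$.

We have $S_a=\sum_{l=0}^{N-1}P^lW_l$, where the $W_l$ are independent
and
\[
\E\,e^{2\pi isW_l}=\Phi(s):=\varphi(s)^M\prod_{i=1}^m\varphi(h_is).
\]
If $1\le|j|\le J$, then for a suitable $i$
\[
|\Phi(j/P)|\le|\varphi(jh_i/P)-\varphi(jb_i)|\le CJ/P .
\]
If $J<|j|\le P/2$, then
$|\Phi(j/P)|\le e^{-c_2j^2/\lambda}\le e^{-|j|}$. Fourier inversion
modulo $P$ gives
\[
\max_r\PP(W_l\equiv r\bmod P)\le
\frac1P\big(1+CJ^2/P+Ce^{-J}\big)\le\frac{1+\varepsilon^2}P .
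\]
Given $W_0,\ldots,W_{l-1}$, an equality $S_a=x$ leaves at most one
possible residue for $W_l$ modulo $P$. Therefore
\begin{equation}\label{up}
Q(F_a,0)\le P^{-N}e^{N\varepsilon^2}.
\end{equation}
On the other hand, $S_a$ is integer-valued with variance at most
$C\lambda P^{2N}$. By Chebyshev's inequality,
$Q(F_a,0)\ge c\lambda^{-1/2}P^{-N}$. This gives the first inequality in
\eqref{t1b}.

Next put $V(s)=M\psi(s)+\sum_i\psi(h_is)$. Then
\begin{equation}\label{int}
Q(H^\lambda,0)\ge H^\lambda\{0\}=\int_0^1
\exp\Big(-\lambda\sum_{l=0}^{N-1}V(P^ls)\Big)\,ds .
\end{equation}
We have $V(0)=0$ and
\[
\lambda V(1/P)\le C\lambda M/P^2+\kappa\lambda+1+C\lambda J/P
\le\kappa\lambda+C .
\]
For $0\le s\le2/P$ we also have $|V'(s)|\le CM/P+CJP\le C\lambda P$.
Hence, for $\omega\in\{0,1\}$ and $0\le r\le2P^{-2}$,
\begin{equation}\label{dig}
\lambda V(\omega/P+r)\le\omega(\kappa\lambda+C)+C\lambda^2/P
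\le\omega(\kappa\lambda+C)+\varepsilon^2 .
\end{equation}
Restrict the integral \eqref{int} to the $2^N$ disjoint intervals
\[
s=\sum_{l=1}^N\omega_lP^{-l}+y,\qquad \omega_l\in\{0,1\},\quad
0\le y\le P^{-N-1}.
\]
On each of them $P^ls\equiv\omega_{l+1}/P+r_l\pmod1$, with
$0\le r_l\le2P^{-2}$, for $0\le l<N$. Using \eqref{dig} and summing
over the digits, we get
\[
Q(H^\lambda,0)\ge P^{-N-1}e^{-N\varepsilon^2}(1+c\varepsilon)^N .
\]
Division by \eqref{up} gives the second inequality in \eqref{t1b}.
$\square$
\medskip

The proof of Theorem~\ref{t1} applies without change if $\sin^2\pi s$
is replaced, both in \eqref{kappa} and in the formula
$\widehat H^\lambda(2\pi t)=\prod_k e^{-\lambda\psi(\langle t,a_k\rangle)}$,
by
\[
\psi(s)=\sum_{m\ge1}\nu_m\sin^2\pi ms,\qquad \nu_m\ge0,\quad
\sum m^2\nu_m<\infty,\quad \gcd\{m:\nu_m>0\}=1 .
\]
Indeed, we used only that $e^{-\lambda\psi}\in\mathcal P$, that $\psi$
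is even with period one, and that $cs^2\le\psi(s)\le Cs^2$ and
$|\psi'(s)|\le C|s|$ for $|s|\le1/2$. In particular, one may take
$\psi=(1-|\varphi|^2)/2$. This is the majorant that appears in
\cite{EZ} before H\"older's inequality is applied, so the loss caused
by a zero is already present at that stage.
\medskip

\noindent{\bf Proof of Corollary~\ref{c2}.} If $\beta>1/\kappa$, choose
$u\in(1/\beta,\kappa)$. When $\beta L\ge\lambda_0$, inequality
\eqref{t1a} applies with $\lambda=\beta L$, and
\[
e^{-u\beta L}|\log\gamma|\le\frac{|\log\gamma|}{2+|\log\gamma|}\le1 .
\]
When $\beta L<\lambda_0$, the number $\gamma$ is bounded away from
zero. In both cases the ratio is bounded.

If $\beta<1/\kappa$, use Theorem~\ref{t1}(b) with
$N=\lceil\lambda^2e^{\kappa\lambda}\rceil$ and $\tau=0$. Then
$L\le\kappa\lambda+O(\log\lambda)$, so $\beta L\le\lambda$ for large
$\lambda$. Hence
$Q(H^{\beta L},0)/\gamma\ge\exp(c_1\lambda^2-C_1\lambda)$, which tends
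to infinity. $\square$
\medskip

\noindent{\bf Proof of Corollary~\ref{c3}.} Sufficiency was shown at
the beginning of the proof of Theorem~\ref{t1}(a). Conversely, suppose
that \eqref{rev} holds with $\delta=0$. Take all $a_k$ equal to one
unit vector. By Chebyshev's inequality,
$Q(H^\lambda,0)\ge c(\lambda)n^{-1/2}$. Thus
$\liminf\sqrt n\,Q(F_a,0)>0$.

It is classical that this forces $X$ to be lattice with finite variance
(compare \cite{Es68}). We recall the argument. Let $f$ be the
characteristic function of $X$. Near zero, $|f(t)|\le e^{-ct^2}$ with
$c=c(\mathcal L(X))$. If $X$ is not lattice, then $|f(t)|<1$ for
$t\ne0$, and \eqref{esseen} gives
$\limsup\sqrt n\,Q(F_a,0)\le C(\mathcal L(X))/T$ for every $T$. If the
variance is infinite, then $(1-|f(t)|^2)/t^2\to\infty$ as $t\to0$ by
Fatou's lemma, and \eqref{esseen} with a small fixed $T$ gives
$Q(F_a,0)=o(n^{-1/2})$. Both cases are therefore excluded.

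We may now assume \eqref{cond}. Inequality \eqref{rev} persists when
$\lambda$ is increased, so Theorem~\ref{t1}(b) shows that $\varphi$ has
no zeros. $\square$
\medskip

\noindent{\bf Proof of Theorem~\ref{t2}.} Now
$|\varphi(s)|=|\cos\pi s|$. Put $\kappa_i=\psi(2^{-i})$. The equality
$\varphi(2^{i-1}b)=0$ means that $b$ is an odd multiple of $2^{-i}$.
Different $i$ require different points $b$, so
$\kappa\ge\sum\kappa_i$. The set $\{2^{-i}:i\ge1\}$ is annihilating,
and hence $\kappa=\sum\kappa_i$.

We turn to \eqref{t2a}. Let $A\ge1$ be an absolute constant to be
chosen, and put
\[
\lambda_i=\max\{\lambda-Ai,0\},\qquad L=\sum_{i\ge1}\kappa_i\lambda_i .
\]
Then $L\ge\kappa\lambda-CA$. We take $\lambda$ so large that
$\lambda\ge A$ and $L\ge\lambda$. The weights $p_i=\kappa_i\lambda_i/L$
sum to one, vanish for $i\ge\lambda/A$, and satisfy
$p_i\le\kappa_i\le\pi^24^{-i}$. Put $\eta=e^{-L}$ and
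\[
U_i(s)=-\log\big(\eta+(1-\eta)\cos^2(2^{i-1}\pi s)\big).
\]
Since $1-(1-\eta)y\ge\eta^y$ for $0\le y\le1$, we have
\begin{equation}\label{U}
U_i(s)\le L\psi(2^{i-1}s)\le L,\qquad
U_i(s)\le-\log\cos^2(2^{i-1}\pi s).
\end{equation}
We claim that, for a suitable $A$,
\begin{equation}\label{p3}
\sum_{j\ge1}p_jU_j(s)\le\lambda\psi(s)\quad\text{for all } s .
\end{equation}

It suffices to consider $0<s\le1/2$. Choose $i\ge1$ with
$2/3<2^is\le4/3$. If $i=1$, then $\psi(s)\ge3/4$ and
$\sum_{j>1}\kappa_j<0.7$. If $i\ge2$, then $\psi(s)\ge4^{1-i}$ and
$\sum_{j>i}\kappa_j\le\pi^24^{-i}/3$. In either case
\begin{equation}\label{num}
4^{-i}\le\psi(s)/3,\qquad \kappa_i\le4\psi(s),\qquad
\sum_{j>i}\kappa_j\le0.95\,\psi(s).
\end{equation}
Put $i_*=\min\{i,\lambda/A\}\ge1$, so that $\lambda_i=\lambda-Ai_*$.
The constants $C$ in the proof of \eqref{p3} do not depend on $A$.

For $j<i$ we have $2^{j-1}s\le1/3$. By \eqref{U}, $U_j(s)\le C4^js^2$,
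and so $p_jU_j(s)\le C\psi(s)$. At most $i_*$ of these terms are
nonzero. Hence
\begin{equation}\label{low}
\sum_{j<i}p_jU_j(s)\le Ci_*\psi(s).
\end{equation}
For the remaining terms, suppose first that $U_i(s)\le L/100$. By
\eqref{U} and \eqref{num},
\[
\sum_{j\ge i}p_jU_j(s)\le
\lambda_i\Big(\frac{\kappa_i}{100}+\sum_{j>i}\kappa_j\Big)
\le\lambda_i\psi(s).
\]
Suppose next that $U_i(s)>L/100$, and put $x=|2^is-1|$. Then
\[
x\le\sin(\pi x/2)=|\cos(2^{i-1}\pi s)|\le e^{-L/200}\le200/\lambda .
\]
We have $\kappa_i\le\psi(s)+C4^{-i}x$. For $j>i$ the number $2^{j-1}s$
is within $2^{j-i-1}x$ of an integer, so
$\psi(2^{j-1}s)\le C2^{j-i}x$. By \eqref{U} and \eqref{num},
\[
\sum_{j\ge i}p_jU_j(s)\le\lambda_i\kappa_i
+C\lambda x\sum_{j>i}4^{-j}2^{j-i}
\le\lambda_i\psi(s)+C\lambda x4^{-i}\le(\lambda_i+C)\psi(s).
\]
Adding \eqref{low}, we see in both cases that the left-hand side of
\eqref{p3} is at most $(\lambda-Ai_*+Ci_*)\psi(s)$. This proves
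\eqref{p3} once $A\ge C$.

Apply Lemma~\ref{l2} to the coefficients $2^{i-1}a$, with $w=1$ and
$Y=X$, for which $K=2$. Together with Lemma~\ref{l1}, it gives
$I(e^{-U_i})\le I(|\varphi|^2)^{(1-\eta)^2}$. By \eqref{p3} and
H\"older's inequality,
\[
I(e^{-\lambda\psi})\le\prod_{i\ge1}I(e^{-U_i})^{p_i}
\le I(|\varphi|^2)^{1-2\eta}.
\]
Since $\eta\ll e^{-\kappa\lambda}$, this proves \eqref{t2a}.

Finally, let $a=(1,2,\ldots,2^{n-1})$. Then $Q(F_a,0)=2^{-n}$ and
\[
Q(H^\lambda,0)\ge\int_0^1
\exp\Big(-\lambda\sum_{k=0}^{n-1}\psi(2^ks)\Big)\,ds .
\]
Put $m=\lceil\lambda\rceil$. Let $\Omega_n$ be the set of words
$\omega\in\{0,1\}^n$ in which the positions of any two ones differ by
at least $m$, and let $|\omega|$ be the number of ones. Restrict the
integral to the disjoint intervals
\[
s=\sum_{l=1}^n\omega_l2^{-l}+y,\qquad \omega\in\Omega_n,\quad
0\le y\le2^{-n-m}.
\]
If the first one after position $k$ is at position $k+i$, then the
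fractional part of $2^ks$ lies between $2^{-i}$ and
$2^{-i}(1+2^{1-m})$. As $|\psi'|\le\pi$, we get
$\psi(2^ks)\le\kappa_i+\pi2^{1-m-i}$. If there is no one after position
$k$, then $\psi(2^ks)\le\pi2^{k-n-m}$. Summing over $k$ and using
$\lambda2^{-m}\le1$, we obtain
\[
\lambda\sum_{k=0}^{n-1}\psi(2^ks)\le|\omega|(\kappa\lambda+2\pi)+\pi .
\]
Therefore $Q(H^\lambda,0)\ge e^{-\pi}2^{-n-m}T_n$, where
\[
T_n=\sum_{\omega\in\Omega_n}\zeta^{|\omega|},\qquad
\zeta=e^{-\kappa\lambda-2\pi}.
\]
With $T_n=1$ for $n\le0$, we have $T_n=T_{n-1}+\zeta T_{n-m}$ for
$n\ge1$. Since $(1+\zeta/2)^{m-1}\le2$, induction gives
$T_n\ge(1+\zeta/2)^n$, and \eqref{t2b} follows. Passing from $X$ to
$2X-1$ only replaces $Q(F_a,\tau)$ by $Q(F_a,\tau/2)$, which proves the
last assertion. $\square$

\end{document}
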